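# A Greatest-Common-Divisor Law for Sparse Super-Resolution from Non-Ideal Modulo Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The US-SR method recovers $K$ spikes from $N$ low-pass filtered modulo samples without using the heights of the $M$ folds. Its derivation asks for $N\ge 2(P+M+1)$, where $P$ is the highest harmonic of the kernel. We determine how much of the term $2P$ can be removed. The setting is noiseless, worst-case recovery with the ideal periodic low-pass kernel, $P\ge 2K$, uniform samples over one period, and folds of arbitrary real height. The necessary and sufficient condition is $N\ge 2M+G+O(K)$, where $G$ is either zero or the greatest common divisor of $N$ and an integer within $4K$ of $2P+1$. At the oversampling factors $1,\dots,2K$, the US-SR condition is sharp to within one sample. For all but $O_\varepsilon(KP^\varepsilon)$ values of $N$, including values below the Nyquist rate, $N\ge 2M+40K$ suffices. If $N\ge 30000K$ and $2P+1$ is at least $4K$ away from every multiple of $N/2$, a polynomial-time algorithm in exact arithmetic corrects the largest possible number of folds.

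**Index Terms.** Modulo sampling, super-resolution, lower bounds, roots of unity, list decoding.

## I. Introduction

In unlimited sensing [2], a signal is folded into $[-\lambda,\lambda)$ before it is sampled, so that the converter never saturates. The input and the output differ by a piecewise constant residue. Two models of this residue are in use.

- **Ideal Folds.** The residue takes values in $2\lambda\mathbb Z$, and the decoder relies on this.
- **Non-Ideal Folds.** Circuits fold late, by the wrong amount, or spuriously [3]. The decoder assumes only that the residue has at most $M$ jumps.

In the second model, a trigonometric polynomial of degree $P$ is recovered up to a constant from

$$N\ge 2(P+M+1)\tag{1}$$

samples [3, Thm. 2]. The jumps are read from the out-of-band spectrum, as in Wolf's impulse cancellation [4]. Bhandari's US-SR method [1] applies this to $K$ filtered spikes and observes that the data are then *doubly sparse*.

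**Motivation.** In US-SR the sparsity of the spikes plays no role in removing the folds. The derivation in [1] therefore ends at (1), with $P\ge K$, although Theorem 1 of that paper is printed with $K$ in place of $P$. The printed form is false in general (Section II). It does raise a natural question: can double sparsity remove the bandwidth from the sampling condition?

Other guarantees for spikes assume ideal folds. They use finite differences [5], [6], a prime number of samples above the Nyquist rate [7], or a second channel [8]. The cyclotomic identifiability conditions of [9] also need an integer-valued residue. Convex methods for spikes with outliers [10] need separated spikes. For non-ideal folds in one channel, we know of no improvement on (1) and no matching lower bound.

**Contributions.** We answer the question for noiseless samples and the ideal low-pass kernel with $P\ge 2K$.

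- We find the largest correctable number of non-ideal folds up to an additive $O(K)$, for all $N$ and $P$ (Theorem 1).
- Fix $K$ and the reduced fraction $(2P+1)/N=a/m$, and let $N$ grow. The correctable number of folds per sample tends to $\frac12(1-\frac1m)$ if $m\le 2K$, and to $\frac12$ otherwise (Corollary 1). Condition (1) gives $\frac12(1-\frac am)$, which is empty below the Nyquist rate.
- For prime $N>4K$, every continuous kernel needs $N>2M+4K$. The ideal kernel succeeds with $N>2M+8K$ if $2P+1$ is at least $4K$ away from the multiples of $N$ (Theorem 2).
- Under the two conditions in the abstract, a decoder attains the exact limit with polynomially many arithmetic and root-finding steps (Theorem 3).

The rational form of sinc samples that we use is familiar from [11]. Our count of roots of unity follows the method of Beukers and Smyth [12], and the decoder uses Sudan's interpolation [13]. The new parts are the reduction of fold correction to these tools and the classification of the exceptional spike trains.

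## II. Problem Setup

We normalize the period to $1$. Write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi\jmath t}$ and $\Lambda_n=\frac1n\mathbb Z/\mathbb Z$, and let $\|x\|_n$ be the distance from $x$ to $n\mathbb Z$. A measure $\mu$ on $\mathbb T$ has $|\mu|_0$ atoms and Fourier coefficients $\hat\mu_p=\int e(-pt)\,d\mu(t)$. By the Vandermonde determinant, a nonzero measure with at most $k$ atoms cannot have $k$ consecutive vanishing coefficients.

The unknown $s$ is a real $K$-sparse measure, meaning a combination of at most $K$ Dirac masses. Unless stated otherwise, the kernel is

$$\varphi(t)=\sum_{|p|\le P}e(pt),\qquad L=2P+1 .$$

We observe

$$y[n]=(s*\varphi)(n/N)-r[n],\qquad n=0,\dots,N-1,$$

where $r\in\mathbb R^N$ is unknown and $r[n+1]\ne r[n]$ for at most $M$ indices $0\le n\le N-2$. We say that *recovery is possible* if $y$ determines $s$ for all such pairs $(s,r)$. We assume $N>2K$, since otherwise linear algebra rules out recovery even for $M=0$.

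Put $\Delta\mu=\mu*(\delta_{-1/N}-\delta_0)$. Let $Z$ be the largest number of zeros of $\Delta\mu*\varphi$ on $\Lambda_N$, over all nonzero real $2K$-sparse $\mu$.

**Lemma 1.** *For any real kernel, recovery is possible if and only if*

$$N\ge Z+2M+2.\tag{2}$$

*Proof.* Suppose $s\ne s'$ give the same data. The samples of $(s-s')*\varphi$ then equal $r-r'$, so $Z\ge N-1-2M$.

Conversely, suppose $Z\ge N-1-2M$ and take an extremal $\mu$. Then $\Delta\mu*\varphi$ is nonzero at no more than $2M+1$ grid points. Translate $\mu$ along $\Lambda_N$ so that one of these points, if there is any, is $(N-1)/N$. The sample vector of $\mu*\varphi$ now has at most $2M$ jumps, so it equals $r-r'$ with at most $M$ jumps in each term. Split $\mu=s-s'$ into $K$-sparse parts. The pairs $(s,r)$ and $(s',r')$ give the same $y$. ∎

These pairs can be scaled so that $|y[n]|<\lambda$. Knowing the range of the converter therefore does not change (2).

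**Preliminary Limits.** Three short observations fix the scope of the problem.

(a) *The condition $P\ge 2K$ is necessary.* If $P<2K$, let $\mu$ be the uniform measure of mass $2\lambda$ on $\Lambda_{P+1}$. It is a difference of two $K$-sparse signals, and $\mu*\varphi\equiv 2\lambda$. These signals have the same modulo samples at every rate, even with ideal folds. The same doubling is used in [14] when the zero frequency is unavailable.

(b) *No condition of the form $N\ge f(K,M)$ is always sufficient.* Let $N=L$ and $s=(2\lambda/L)\delta_{t_0}$ with $t_0\in\Lambda_N$. Every sample is $0$ or $2\lambda$, so the ideal modulo samples vanish for every such $t_0$. There are only two folds per period, because $\varphi$ decreases on $[0,1/L]$ and $|\varphi|\le 1/\sin(\pi/L)<L/2$ on $[1/L,1/2]$. For large $L$ this contradicts [1, Thm. 1] as printed.

(c) *An improvement must use the shape of the kernel.* Let $P\ge 2K$, and consider any real kernel whose Fourier coefficients are nonzero exactly for $|p|\le P$. One of $\hat\mu_1,\dots,\hat\mu_{2K}$ is nonzero and $2K<N$, so $\Delta\mu*\varphi\not\equiv0$. Hence $Z\le 2P$, which is (1). For $N>2P$, the kernel $\prod_{i=1}^{2P}\sin\pi(t-i/N)$ has $Z\ge 2P-1$, by taking $\mu=\delta_0$. It belongs to the class, since its coefficients are nonzero multiples of the Gaussian binomials $\binom{2P}{l}_\zeta\neq0$ at $\zeta=e(1/N)$.

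From now on, $P\ge 2K$.

## III. Recovery via Roots of Unity

**Counting Zeros.** Fix a nonzero real $2K$-sparse $\mu$ and write $\nu=\Delta\mu=\sum_{i=1}^h\nu_i\delta_{t_i}$, with distinct $t_i$ and nonzero $\nu_i$. Here $h\le 4K$, and $h\ge1$ because $2K<N$. We show that $\nu*\varphi$ has only $O(K)$ zeros on the grid unless $\mu$ is made of blocks of equal spikes.

**Step 1: Rational Form of the Samples.** Put $z=e(t)$, $x_i=e(t_i)$ and $\alpha_i=\nu_ix_i^{-P}$. Summing the geometric series gives $z^P(\nu*\varphi)(t)=F(z,z^L)$, where

$$F(z,w)=\sum_{i=1}^h\alpha_i\frac{w-x_i^L}{z-x_i}=\frac{A(z)w-B(z)}{q(z)},\qquad q(z)=\prod_{i=1}^h(z-x_i).\tag{3}$$

The polynomials $A$ and $B$ have degree less than $h$. They satisfy $A(x_i)\neq0$ and $B(x_i)=x_i^LA(x_i)$. For every $t$,

$$q(z)\,z^P(\nu*\varphi)(t)=A(z)z^L-B(z).\tag{4}$$

Each zero on the grid is therefore a root of unity solving $A(z)z^L=B(z)$.

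**Step 2: The Non-Monomial Case.** A plane curve with finitely many points whose coordinates are roots of unity has at most $22V$ of them, where $V$ is the area of its Newton polygon [12]. For our curves the same method gives a smaller constant, so we include the proof.

**Lemma 2.** *Let $L\in\mathbb Z$, and let $A,B\in\mathbb C[z]$ be nonzero and of degree at most $d$. Suppose $B/A$ is not of the form $cz^j$ with $j\in\mathbb Z$. Then at most $10d$ roots of unity solve $A(z)z^L=B(z)$, and at most $4d$ of them have odd order.*

*Proof.* We use induction on $d$, the case $d=0$ being empty. Cancelling a common linear factor loses at most one solution and lowers $d$ by one. Powers of $z$ can be absorbed into $L$. We may thus assume that $R=B/A$ is nonconstant and in lowest terms, with $R(0)\ne0,\infty$. Let $S$ be the set of solutions, and assume $|S|>2d$. We repeatedly use that distinct rational functions of degree at most $d'$ take equal finite values at no more than $2d'$ points.

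*Field of definition.* The equations $A_1(z)z^L=B_1(z)$, $z\in S$, are linear in the coefficients of polynomials $A_1,B_1$ of degree at most $d$. They have a nonzero solution, hence one over the field $\mathbb F$ generated by all roots of unity. Since $|S|>2d$, we have $A_1\ne0$ and $B_1/A_1=R$. So $R\in\mathbb F(z)$.

Define the *level* of a root of unity as the exponent of $2$ in its order. A superscript on $R$ will denote the action of an automorphism on its coefficients.

*Levels 0 and 1.* Let $\sigma$ be the automorphism of $\mathbb F$ that squares roots of odd order and fixes roots of $2$-power order. It maps $z$ to $z^2$ at level $0$ and to $-z^2$ at level $1$. Solutions at these levels satisfy, respectively,

$$R^\sigma(z^2)=R(z)^2,\qquad R^\sigma(-z^2)=(-1)^LR(z)^2 .$$

Let $\kappa\ge1$ be the largest multiplicity of a zero or pole of $R$ in $\mathbb C\setminus\{0\}$. The largest such multiplicity is $\kappa$ on each left side and $2\kappa$ on each right side, so neither equation is an identity. Each of the two levels thus holds at most $4d$ solutions. This proves the claim for odd order.

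*A symmetric case.* Consider the equation

$$R(-z)=(-1)^LR(z).\tag{5}$$

If it is an identity, setting $z=0$ shows that $L$ is even, and then $R(z)=R_1(z^2)$. Induction applied to $R_1$ and $L/2$ gives $|S|\le 2\cdot10\lfloor d/2\rfloor$. Assume now that (5) is not an identity.

*Higher levels.* For $k\ge1$, let $\mathbb F_k$ be the field generated by the roots of level at most $k$. For $\ell\ge2$, let $\theta_\ell$ fix roots of odd order and raise roots of $2$-power order to the power $1+2^{\ell-1}$. This automorphism fixes $\mathbb F_{\ell-1}$, negates every root of level $\ell$, and generates $\mathrm{Gal}(\mathbb F_\ell/\mathbb F_{\ell-1})$.

For a root of unity $\eta$, put $R_\eta(z)=\eta^{-L}R(\eta z)$. Replacing $R$ by $R_\eta$ preserves $|S|$ and all our assumptions. Make this replacement so that $R\in\mathbb F_k(z)$ with $k\ge1$ as small as possible.

Applying $\theta_\ell$ shows that every solution of level $\ell>k$ satisfies (5). There are at most $2d$ of these in total. If $k=1$, then $|S|\le 4d+4d+2d$.

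If $k\ge2$, put $\theta=\theta_k$. Solutions of level less than $k$ satisfy $R^\theta(z)=R(z)$, and those of level $k$ satisfy $R^\theta(-z)=(-1)^LR(z)$. If the first equation were an identity, $R$ would lie in $\mathbb F_{k-1}(z)$. If the second were, $R_\eta$ would lie there for $\eta$ of level $k$. Both contradict minimality, so $|S|\le 6d$. ∎

**Step 3: The Monomial Case.** Suppose $B=cz^jA$. Then $|j|<4K$. Put

$$L'=L-j,\qquad D=\gcd(L',N),\qquad m=N/D.\tag{6}$$

We have $L'>0$ because $L>4K$. Step 1 gives $x_i^{L'}=c$ for all $i$, and the right side of (4) becomes $A(z)z^j(z^{L'}-c)$. There are therefore at most $D+4K-1$ zeros on the grid.

Suppose there are at least $4K$. Then $z^{L'}=c$ at some grid point, and translating $\mu$ along $\Lambda_N$ makes $c=1$. Now $\nu$ is supported on $\Lambda_{L'}$, which means that

$$\mu(\{t+1/N\})=\mu(\{t\})\qquad\text{for } t\notin\Lambda_{L'} .$$

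On a coset of $\Lambda_N$ that misses $\Lambda_{L'}$, the measure $\mu$ is constant, and hence zero because $2K<N$. The number $m$ is the least positive integer with $m/N\in\Lambda_{L'}$. The other cosets therefore split into disjoint blocks $\{t+1/N,\dots,t+m/N\}$ with $t\in\Lambda_{L'}$, and $\mu$ is constant on each block. So there is a nonzero real measure $\rho$ on $\Lambda_{L'}$ with

$$\mu=\rho*\sum_{i=1}^m\delta_{i/N},\qquad |\mu|_0=m|\rho|_0,\qquad \nu=\rho*(\delta_0-\delta_{1/D}).\tag{7}$$

For any $\mu$ of the form (7) we have $x_i^L=x_i^j$. Hence

$$\frac{z^jA-B}{q}=\sum_i\alpha_i\frac{z^j-x_i^j}{z-x_i}=\operatorname{sgn}(j)\sum_{p\in I}\hat\nu_p\,z^{p-P+j-1},$$

where $I=\{p\in\mathbb Z:|2p-L'|<|j|\}$ consists of $|j|$ consecutive integers. Since $\hat\nu_p=(1-e(-p/D))\hat\rho_p$, the identity $B=z^jA$ is equivalent to

$$\hat\rho_p=0\qquad\text{for all }p\in I\setminus D\mathbb Z.\tag{8}$$

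**Definition.** An integer $L'=L-j$ with $|j|<4K$ is a *resonance* if, in the notation (6), some nonzero real measure $\rho$ on $\Lambda_{L'}$ satisfies (8) and $m|\rho|_0\le2K$. Let $G$ be the largest value of $\gcd(L',N)$ over all resonances, with $G=0$ if there are none.

**Step 4: Every Resonance Produces Zeros.** Given a resonance and its measure $\rho$, define $\mu$ by (7). This measure is nonzero and $2K$-sparse, and $B=z^jA$ by (8). By (4), $\nu*\varphi$ vanishes on $\Lambda_D\subset\Lambda_N$ except possibly at the atoms of $\nu$. Therefore

$$Z\ge D-2|\rho|_0\ge D-4K.\tag{9}$$

**Step 5: Recognizing Resonances.** Let $|j|<4K$, with the notation (6).

(i) *If $m(|j|+1)\le2K$, then $L'$ is a resonance.* Here $L'>|j|+1$, so we can choose $|j|+1$ points of $\Lambda_{L'}$. The $|j|$ equations $\hat\rho_p=0$, $p\in I$, have a nonzero complex solution on these points. The map $p\mapsto L'-p$ preserves $I$, so the conjugate is also a solution. Take the real or the imaginary part.

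(ii) *If $L'$ is a resonance with $D\ge4K$, then $m(|j|+1)\le2K$ when $L'/D$ is odd, and $m(|j|+1)\le4K$ when it is even.* Every element of $I$ is at distance less than $D/2$ from $L'/2$. In the odd case $I$ contains no multiple of $D$, so (8) gives $|j|$ consecutive zeros and $|\rho|_0\ge|j|+1$. In the even case $j$ is odd and only the centre of $I$ is exempt. This leaves $(|j|-1)/2$ consecutive zeros, so $|\rho|_0\ge(|j|+1)/2$.

**Recovery Condition.** Step 4 bounds $Z$ from below. For the upper bound, use Lemma 2 with $d=4K-1$ when $B/A$ is not a monomial. When it is a monomial, Step 3 gives either fewer than $4K$ zeros, or a resonance and at most $G+4K-1$ zeros. This proves our main result.

**Theorem 1.** *Let $\varphi$ be the ideal low-pass kernel, $P\ge2K$ and $N>2K$. Every $K$-sparse signal is determined by $N$ uniform samples with at most $M$ non-ideal folds if and only if $N\ge Z+2M+2$, where*

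$$G-4K\;\le\;Z\;\le\;\max\{G+4K-1,\;10(4K-1)\}.$$

*For odd $N$, the factor $10$ can be replaced by $4$.*

**Corollary 1.** *Under the same assumptions, write $L/N=a/m$ in lowest terms and put $D=\gcd(L,N)=N/m$.*

1. *If $D\ge4K$ and $m\le2K$, then $D-2\le Z\le\max\{D+4K,40K\}$.*
2. *If $D\ge4K$ and $m>2K$, then $N\ge2M+40K$ suffices.*
3. *If $N=mL$ with $1\le m\le2K$, then $Z\in\{2P-1,2P\}$. Thus (1) is sharp to within one sample.*
4. *For each $\varepsilon>0$, the condition $N\ge2M+40K$ suffices for all $N$ outside a set of size $O_\varepsilon(KP^\varepsilon)$ that depends only on $K$ and $P$.*

*Proof.* Let $D\ge4K$. Suppose $L'=L-j\ne L$ is a resonance with $D'=\gcd(L',N)\ge4K$, and put $m'=N/D'$. Step 5 gives $m'|j|<4K$. But $D$ divides $L$, and it divides $m'L'$, which is a multiple of $N$. So $D$ divides $m'j$, a contradiction. The integer $L$ itself is a resonance exactly when $m\le2K$, and then $\rho=\delta_0$ is admissible. Theorem 1 and (9) now give 1 and 2.

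Part 3 follows from 1 with $D=L$, together with $Z\le2P$.

For 4, it is enough to discard those $N$ with $G\ge4K$. By Step 5, each is a product $m'D'$ with $D'\mid L-j$ and $m'(|j|+1)\le4K$. There are $O(K\log 2K)$ pairs $(m',j)$, and each $L-j<2L$ has $O_\varepsilon(P^{\varepsilon/2})$ divisors. Since $2K\le P$, the count follows. ∎

**The Cost of a Spike.** For prime $N$, the remaining $O(K)$ term can be located within about a factor of two. We use three known results.

- For prime $N$, a nonzero polynomial of degree less than $N$ with $k$ terms vanishes at no more than $k-1$ of the $N$th roots of unity [15].
- The map $\mu\mapsto(\hat\mu_1,\dots,\hat\mu_k)$ is a bijection from the probability measures on $\mathbb T$ with at most $k$ atoms onto the boundary of a convex body in $\mathbb C^k$ [16]. By compactness, these measures form a sphere $S^{2k-1}$ in the weak topology.
- For a nontrivial finite group, no continuous equivariant map goes from an $n$-connected space to a free simplicial complex of dimension at most $n$ (Dold's theorem [17, Thm. 6.2.6]).

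Dold's theorem is applied to spaces of atomic measures in [18], to find zeros of equivariant maps. We use a different target space in order to count vanishing coordinates.

**Theorem 2.** *Let $N>4K$ be prime. Then $Z\ge4K-1$ for every continuous real kernel on $\mathbb T$. For the ideal low-pass kernel with $\|L\|_N\ge4K$, we also have $Z\le8K-1$.*

*Proof.* For the upper bound, the exponents occurring in $A(z)z^L$ and $B(z)$ are all distinct modulo $N$. Modulo $z^N-1$, the right side of (4) is thus a nonzero polynomial with at most $8K$ terms.

For the lower bound, let $X\cong S^{4K-1}$ be the space of probability measures with at most $2K$ atoms. Let $v(\mu)\in\mathbb R^N$ list the values of $\Delta\mu*\varphi$ on the grid. The map $v$ is continuous and turns translation by $1/N$ into a cyclic shift.

Suppose $Z\le4K-2$. Then $v(\mu)$ is nonzero and has zero sum, so it has entries of both signs. By compactness there is $\epsilon>0$ with the following properties: every $v(\mu)$ has an entry at least $\epsilon$, an entry at most $-\epsilon$, and at most $4K-2$ entries in $(-\epsilon,\epsilon)$.

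Clip the entries of $v(\mu)/\epsilon$ to $[-1,1]$. This maps $X$ equivariantly into the union of those faces of $[-1,1]^N$ that have dimension at most $4K-2$ and fixed coordinates of both signs. That complex contains no constant vector, so the cyclic group of prime order $N$ acts freely on it. Its barycentric subdivision is simplicial, and $X$ is $(4K-2)$-connected. This contradicts Dold's theorem. ∎

**Decoding up to the Limit.** Return to the ideal kernel. Assume (2), $N\ge30000K$ and $\|2L\|_N\ge8K$. We reindex the samples so that they become values of rational functions of low degree.

Let $F,A,B,q$ now be given by (3) for $\nu=\Delta s$, so that $h\le2K$. If $s=0$, take $A=B=0$ and $q=1$. Put

$$z_n=e(n/N),\qquad Y_n=z_n^P\,(y[n+1]-y[n]),\qquad y[N]=y[0].$$

Call $n$ *good* if $q(z_n)\ne0$ and $Y_n=F(z_n,z_n^L)$. At most $M+1$ of the differences contain a jump, and $M+1\le N/2$ by (2). So at least $N/2-2K$ indices are good.

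**Step 6: Reindexing.** Put $W=\sqrt{2KN}$. Let $u$ be the least positive integer with $\|uL\|_N\le W$, and take $v\equiv uL\pmod N$ with $|v|\le W$. Dirichlet's approximation theorem gives $u\le N/W$, that is, $2Ku\le W$. Write $b=\gcd(u,v)$, $u=bu'$ and $v=bv'$.

The homomorphism $z\mapsto z^{u'L-v'}$ maps the $N$th roots of unity into the $b$th roots of unity. It is onto, since an image of size $b_0<b$ would let us replace $u$ by $b_0u'$. Its fibres partition the grid into $b$ classes of size $N/b$.

Choose a point $z_C$ in each class $C$, and integers $k_1,k_2$ with $k_1u'+k_2v'=1$. For $z_n\in C$, put $\xi_n=(z_n/z_C)^{k_1+k_2L}$. Since $(z_n/z_C)^{u'L-v'}=1$, we get

$$(z_n,z_n^L)=(z_C\,\xi_n^{u'},\;z_C^L\,\xi_n^{v'}).$$

In particular, the $\xi_n$ within a class are distinct. The function $F_C(\xi)=F(z_C\xi^{u'},z_C^L\xi^{v'})$ is a quotient of polynomials of degree at most

$$2Ku'+|v'|\le 2W/b=|C|\sqrt{8K/N}\le|C|/60 .$$

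**Step 7: Listing Candidates.** For each class, find a nonzero polynomial $Q_C(\xi,Y)$ that vanishes at all points $(\xi_n,Y_n)$ of the class, with $\deg_\xi Q_C\le|C|/8$ and $\deg_YQ_C\le7$. It exists because there are more than $|C|$ coefficients.

After clearing denominators, $Q_C(\xi,F_C(\xi))$ has degree at most $(\frac18+\frac7{60})|C|=\frac{29}{120}|C|$, and it vanishes at every good point. Call $C$ *rich* if it has more good points than this. For a rich class, $F_C$ is one of the at most seven roots of $Q_C$ in $\mathbb C(\xi)$.

At least one class is rich. If $b\ge3$, at least two are. Otherwise the fraction of good indices would be at most $\frac13+\frac23\cdot\frac{29}{120}=\frac{89}{180}$, which is less than $\frac12-\frac{2K}N$.

**Step 8: Recovering the Spikes.** Choose one class if $b\le2$ and two classes if $b\ge3$. For each chosen class, choose a rational root $f_C$ of $Q_C$. Seek a nonzero triple of polynomials with $\deg A_1,\deg B_1<2K$ and $\deg q_1\le2K$ such that

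$$A_1(z)w-B_1(z)=q_1(z)f_C(\xi)\qquad\text{on }(z,w)=(z_C\xi^{u'},z_C^L\xi^{v'}),\tag{10}$$

identically in $\xi$, for the chosen classes. This is a linear system.

Suppose the chosen classes are rich and $f_C=F_C$. Then $(A,B,q)$ is a solution. For any nonzero solution, put $E_1=A_1q-Aq_1$ and $E_0=B_1q-Bq_1$. Both have degree less than $4K$, and $E_1(z)w=E_0(z)$ on the chosen curves. This forces $E_1=E_0=0$ in each of the three possible cases.

- If $u'\ge2$, the exponents of $\xi$ on the two sides lie in different residue classes modulo $u'$.
- If $u'=1$ and $b\ge3$, the two curves are $w=cz^{v'}$ with different constants $c$.
- If $u'=1$ and $b\le2$, then $2v'\equiv2L\pmod N$, so $|v'|\ge4K$. The exponents on the two sides lie in disjoint intervals.

It follows that $q_1\ne0$ and $A_1/q_1=\sum_i\alpha_i/(z-x_i)$. The poles and residues give $\nu=\Delta s$. On each coset of $\Lambda_N$ that meets the support of $\nu$, partial sums give $s$ up to a constant. That constant is fixed because $s$ vanishes on more than half of the coset. On all other cosets $s=0$.

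> **Algorithm 1: Joint Recovery of Spikes and Folds**
>
> **Input:** $y$, $K$, $M$, $P$. **Result:** the $K$-sparse signal $s$.
>
> 1. Compute the $Y_n$, the classes and the $\xi_n$ (Step 6).
> 2. Compute each $Q_C$ and its rational roots of degree at most $|C|/60$ (Step 7).
> 3. For every choice in Step 8, solve (10) and form a candidate. Discard choices for which this fails.
> 4. Return a real $K$-sparse candidate whose samples differ from $y$ by a vector with at most $M$ jumps.

**Theorem 3.** *Let $\varphi$ be the ideal low-pass kernel, $P\ge2K$, $N\ge30000K$ and $\|2L\|_N\ge8K$. For every $M$ for which recovery is possible, Algorithm 1 returns $s$. The number of exact arithmetic operations, comparisons and univariate root findings is polynomial in $N$ and $\log P$.*

*Proof.* By Steps 6–8, $s$ is among the candidates. By Lemma 1, no other candidate passes the final test. There are $O(N^2)$ choices in Step 8, and every linear system has size $O(N)$.

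To find the rational roots of $Q_C$, take its squarefree part in $Y$. Specialize $\xi$ to a point where the leading coefficient and the discriminant are nonzero. Lift each simple root to a power series with $O(N)$ terms, form its Padé approximant, and check it by substitution. Powers with exponent $P$ or $L$ are computed by repeated squaring. ∎

**Practical Aspects.**

(a) *Tapered Kernels.* The law at a fixed ratio $a/m$ survives the usual tapers. Let $\beta$ be a real measure with $J$ atoms on $\Lambda_L$, with $\hat\beta_p\ne0$ for $|p|\le P$. The Hann taper $\hat\beta_p=\cos^2(\pi p/L)$ has $J=3$. Use the kernel $\beta*\varphi$, and assume $P\ge2JK$ and $D=\gcd(L,N)\ge4JK$. Then $Z\le40JK$ if $m>2K$, and otherwise

$$D-2J\le Z\le\max\{D+4JK,\,40JK\}.$$

To see this, apply Steps 1–5 to the nonzero $2JK$-sparse measure $\mu*\beta$. As in Corollary 1, only $L'=L$ can contribute more than $40JK$ zeros. A measure of the form (7) meets at least $m$ cosets of $\Lambda_L$, while $\mu*\beta$ meets at most $2K$. Conversely, if $m\le2K$, taking a single block for $\mu$ gives $\rho=\beta$ in (9).

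(b) *Limitations.* The results are noiseless, and we claim no numerical stability for Algorithm 1. The lower bounds in Theorems 1 and 2 concern non-ideal folds, so they do not constrain a decoder that knows the fold heights. The constants $40$ and $30000$ are not optimized. For the experiment in [1], where $K=2$ and $P=23$, Theorem 1 does not improve on (1). The gain appears when $P$ is large compared with $K$.

## IV. Worked Example

Take $K=2$ and $P=250$, so that $L=501$. The largest correctable number of folds is $\lfloor(N-Z-2)/2\rfloor$. The numbers $307$ and $997$ are prime, and Theorem 2 gives $7\le Z\le15$ for both. For $N=501$ and $N=1002$, Corollary 1 gives $Z\in\{499,500\}$. When $N=501$, the value $500$ is excluded because cyclic differences sum to zero.

| $N$ | Folds allowed by (1) | Largest correctable number |
|---|---|---|
| 307 | condition fails | between 145 and 149 |
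| 501 | condition fails | 0 |
| 997 | 247 | between 490 and 494 |
| 1002 | 250 | 250 |

Taking five fewer samples than $1002$ nearly doubles the number of correctable folds. The reason is visible in (7). At exactly twofold oversampling, two equal spikes at adjacent grid points produce samples that are equal in pairs away from the spikes. Such samples can be mistaken for a residue with about $N/2$ jumps, which is the difference of two residues with about $N/4$ jumps each.

## V. Conclusions

For ideally low-pass filtered spikes with $P\ge2K$ and noiseless samples with non-ideal folds, the bandwidth enters the sampling condition only through a greatest common divisor, up to $O(K)$ samples. The US-SR condition is sharp to within one sample at the oversampling factors $1,\dots,2K$. At all but a few sampling rates, its bandwidth term can be replaced by $O(K)$. The exact coefficient of $K$, which Theorem 2 places between $4$ and $8$ in its range, remains open, as does the behaviour of the resonances under noise.
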